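\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ss}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{How Many Measurements Does Support Identification Need under Noise Folding?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the vectors in $\R^N$ with at most $k$ entries above a threshold $r$, whose other entries are noise of Euclidean norm at most $\eta$. Because of noise folding, $m$ linear measurements cannot locate the large entries of all these vectors unless $r/\eta\ge\sqrt{N/m-1}$. For $k\ge N^\theta$ we determine, up to a power of $\log\log(N/k)$, how many measurements are needed to work with a gap $r/\eta$ of this order. Every encoder needs at least $k\log(N/k)/(\log\log(N/k))^{19}$ of them, whereas counting arguments give only the order $k$. On the other hand, $O(k\log(N/k)/\log\log(N/k))$ suffice, which is fewer than the null space property allows. The lower bound rests on a new approximation theorem: in every sufficiently redundant system of unit vectors, one vector is close to the span of few others. The same theorem gives the exponent of the logarithm in the Gelfand widths of $\ell_p$-balls in $\ell_\infty$ for $p<1$, when $N$ is polynomial in $m$.

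\medskip\noindent
Keywords: noise folding, support identification, null space property, sparse approximation, Gelfand widths.

\noindent
Math Subject Classification: 94A12, 41A46, 46B09, 60B20.
\end{abstract}

\section{Introduction}

In compressive sensing one observes $y=Ax$, where $A\in\R^{m\times N}$, $m\ll N$, and $x$ is nearly sparse. Noise which is part of $x$ passes through the encoder, and its variance is amplified by about $N/m$. This is the \emph{noise-folding} phenomenon \cite{AE,DLTB}. To study its effect on support recovery without statistical assumptions, Artina, Fornasier and Peter \cite{AFP} introduced, for $r>\eta>0$, the class
\begin{equation}\label{class}
\Ss_{\eta,k,r}:=\Big\{x\in\R^N:\ \#S_r(x)\le k,\ \sum_{i\notin S_r(x)}x_i^2\le\eta^2\Big\},\qquad S_r(x):=\{i:|x_i|>r\}.
\end{equation}
They proved that $Ax$ determines $S_r(x)$ on this class if $A$ has the null space property of order $2k$ with constant $\gamma_{2k}$ and $r>\eta(1+2\gamma_{2k}\sqrt{N-k})$. They asked how small the gap between $r$ and $\eta$ can be, and they left the necessity of their conditions open.

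Part of the answer is classical. By an argument of Cohen, Dahmen and DeVore \cite{CDD}, no encoder admits a gap below $\sqrt{N/m-1}$. By the restricted isometry property, Gaussian encoders admit the gap $C\sqrt{N/m}$ when $m\ge Ck\log(N/k)$. What remains is to find the range of $m$ in which the folding factor is the only obstruction.

The usual proofs that $k\log(N/k)$ measurements are necessary \cite{DIPW,FPRU} concern the error summed over many entries. Support identification only asks that \emph{each single} entry be known to within $r$, and for this task counting is ineffective. Arguments such as those of \cite{ASZ,WWR} give bounds of the form $k\log(N/k)/\log(1+\mathrm{SNR})$. At the gap $\sqrt{N/m}$ the folded noise is as large as one relevant entry, while the signal has $k$ of them. The signal-to-noise ratio is thus about $k$, and for $k\ge N^\theta$ the bound is of order $k$. We know of no earlier result which excludes $m=O(k)$. The recent work \cite{CLTZ} on coordinatewise recovery treats noise on the measurements and uses a different error benchmark.

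We show that the logarithm is almost, but not entirely, necessary. Let $K:=N/k$ be large and $k\ge N^\theta$.
\begin{itemize}
\item If $m\ge64\,k\log K/\log\log K$, some encoder admits the gap $C_\theta\sqrt{N/m}$ (Theorem~\ref{thm:upper}).
\item If $m\le k\log K/(\log\log K)^{19}$, every encoder, with any decoder, needs a gap of at least $(\log K)\sqrt{N/m}$ (Theorem~\ref{thm:lower}).
\end{itemize}

The second statement is the main result. It follows from a geometric fact (Theorem~\ref{thm:geo}). Among any $n$ unit vectors in $\R^m$, with $n/m$ large and $n$ polynomial in $m$, one is within distance $o(1)$ of the span of
\[
\frac{m\,(\log\log(n/m))^{O(1)}}{\log(n/m)}
\]
others. Linear algebra gives this with $m$ vectors. For random systems a greedy choice gains the logarithm, because each step finds a correlation of size $\sqrt{\log(n/m)/m}$. There are, however, algebraic systems in which all correlations are $O(1/\sqrt m)$, so that the greedy argument fails at its first step.

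Our proof reweights the system until it has little local structure, and then approximates \emph{random} residuals repeatedly. Several of its tools are borrowed. The reweighting is a relative of Forster's isotropic position \cite{For}. Random rounding is Maurey's empirical method \cite{Mau}, and its iteration follows Kalton's derivation of convexity from type \cite{Kal}. Isolating the linear term of an expansion by a signed measure is the device of M\'ela \cite{Mel} and of Pisier's $K$-convexity estimate \cite{Pis}. Gaussian tilts are differentiated as in Eldan's stochastic localization \cite{Eld}, and Lemma~\ref{lem:pairs} uses the connection between eigenvalues and small dense sets known from \cite{ABS}.

Section~\ref{sec:cs} collects the known results we use. Section~\ref{sec:si} defines the minimal gap and constructs the encoder. Sections~\ref{sec:sel} and~\ref{sec:app} prove the geometric theorem. Section~\ref{sec:nec} applies it to the gap and to Gelfand widths.

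\section{Compressive sensing}\label{sec:cs}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_p$ for the $\ell_p$-(quasi-)norm, and $\|\cdot\|_{S_s}$ for the Schatten norm. The best $k$-term approximation error is $\sigma_k(z):=\min_{\#T\le k}\|z_{T^c}\|$. The letters $C,c$ denote positive constants, absolute unless they carry an index, and $g$ is a standard Gaussian vector in $\R^m$.

\begin{definition}[Null space property and Gelfand width]
A matrix $A$ has the \emph{null space property} (NSP) of order $k$ with constant $\gamma_k<1$ if $\|z_T\|_1\le\gamma_k\|z_{T^c}\|_1$ whenever $Az=0$ and $\#T\le k$. The \emph{Gelfand width} of the $\ell_p$-ball in $\ell_q$ is
\[
d^m(B_p^N,\ell_q):=\inf_{A\in\R^{m\times N}}\ \sup_{0\ne z\in\ker A}\|z\|_q/\|z\|_p .
\]
\end{definition}

The NSP forces $m\ge ck\log(N/k)$ when $N/k$ is large \cite{FPRU}. We also need the following facts.

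\begin{lemma}\label{lem:known}
\begin{enumerate}[(i)]
\item \cite{DeV} For a prime $q$ and an integer $0<b<q$, there is a $q^2\times q^{b+1}$ matrix with unit columns whose pairwise inner products lie in $[0,b/q]$.
\item \cite{HMT} If $n\ge2s\ge4$ and $u\ge1$, the smallest singular value of a standard Gaussian $n\times s$ matrix is below $\sqrt n/(2eu)$ with probability at most $u^{-n/2}$. For $n\le N$, a standard Gaussian $n\times N$ matrix has norm above $3\sqrt N$ with probability at most $e^{-N/2}$.
\item \cite{FPRU} For $0<p<1$ and $m<N$, $d^m(B_p^N,\ell_1)\le C_p(\log(eN/m)/m)^{1/p-1}$.
\item \cite{Mau} If $\|a_j\|\le1$ for all $j$, then $\sum_jc_ja_j$ is within $\|c\|_1/\sqrt t$ of a combination of at most $t$ of the $a_j$, whose coefficients have $\ell_1$-norm at most $\|c\|_1$.
\end{enumerate}
\end{lemma}

Fix $\theta\in(0,1)$ and let $m\ge N^\theta$ be large. Apply (i) with $b=\lceil3/\theta\rceil$ and a prime between $\sqrt{m/8}$ and $\sqrt{m/2}$. This gives a matrix $A_1$ with $N$ columns and at most $m/2$ rows such that
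\begin{equation}\label{incoh}
\|z\|_\infty\le C_\theta\,m^{-1/2}\|z\|_1\qquad\text{for all }z\in\ker A_1 .
\end{equation}

\section{Support identification}\label{sec:si}

\subsection{The minimal gap}

\begin{definition}[Minimal gap]
We denote by $\gap_k(A)$ the infimum of the ratios $r/\eta>1$ for which $x,x'\in\Ss_{\eta,k,r}$ and $Ax=Ax'$ imply $S_r(x)=S_r(x')$.
\end{definition}

Above this ratio, any decoder which returns an element of $\Ss_{\eta,k,r}$ consistent with the data finds the correct support. Below it, no decoder is correct on the whole class.

\begin{lemma}\label{lem:gap}
Let $A\in\R^{m\times N}$, $m<N$, and $\Gamma_k(A):=\sup_{0\ne z\in\ker A}\|z\|_\infty/\sigma_k(z)$. Then
\[
\sqrt{N/m-1}\le\Gamma_k(A)\le\gap_k(A)\le1+2\Gamma_{2k}(A).
\]
If a $k$-sparse vector with an entry equal to $1$ is within $\varepsilon$ of $\ker A$, then $\gap_k(A)\ge1/(2\varepsilon)$.
\end{lemma}

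\begin{proof}
The first inequality is the argument of \cite{CDD}. The projection $P$ onto the row space has a diagonal entry $P_{ii}\le m/N$. The kernel vector $e_i-Pe_i$ has $i$-th entry $1-P_{ii}$, and its other entries have squared norm $P_{ii}(1-P_{ii})$.

If $1<r/\eta<\Gamma_k(A)$, there are $z\in\ker A$, a set $T$ of size $k$ and $i\in T$ with $|z_i|>r$ and $\|z_{T^c}\|\le\eta$. Let $x'$ be a large multiple of the indicator of $T\setminus\{i\}$, and $x=x'+z$. Both vectors belong to the class, and $S_r(x)=T\ne S_r(x')$.

For the last inequality we follow \cite{AFP}. If $x,x'$ are in the class, then $\sigma_{2k}(x-x')\le2\eta$, and $S_r(x)\ne S_r(x')$ implies $\|x-x'\|_\infty>r-\eta$.

The final claim is trivial for $\varepsilon\ge1/2$. Otherwise the nearby kernel vector has $\|z\|_\infty\ge1/2$ and $\sigma_k(z)\le\varepsilon$.
\end{proof}

\subsection{The optimal gap without the null space property}

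We stack an incoherent and a Gaussian matrix, as Nelson, Nguyen and Woodruff \cite{NNW} did for point queries. In their construction the second block is a restricted isometry. Here it has too few rows for that, and the first block compensates for its poor conditioning.

\begin{theorem}\label{thm:upper}
Let $k\ge N^\theta$, $K=N/k\ge K_0(\theta)$ and $8k\le m<N$. There is $A\in\R^{m\times N}$ with
\[
\gap_k(A)\le C_\theta\sqrt{N/m}\,\Big(1+\sqrt{k/m}\;K^{16k/m}\Big).
\]
In particular, $\gap_k(A)\le C_\theta\sqrt{N/m}$ if $m\ge64\,k\log K/\log\log K$.
\end{theorem}

\begin{proof}
Let $A_2$ be Gaussian with $\lceil m/2\rceil$ rows. It has at most $K^{4k}$ submatrices with $2k$ columns. Apply Lemma~\ref{lem:known}(ii) with $u=2K^{16k/m}$. With positive probability, all these submatrices have smallest singular value at least $c\sqrt m\,K^{-16k/m}$, and $\|A_2\|\le3\sqrt N$. Fix such an $A_2$ and stack it with $A_1$.

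Let $z\in\ker A$, and let $T$ index its $2k$ largest entries in absolute value. From $A_2z_T=-A_2z_{T^c}$ we get $\|z_T\|\le C\sqrt{N/m}\,K^{16k/m}\sigma_{2k}(z)$. By \eqref{incoh},
\[
\|z\|_\infty\le C_\theta m^{-1/2}\big(\sqrt{2k}\,\|z_T\|+\sqrt N\,\sigma_{2k}(z)\big).
\]
Lemma~\ref{lem:gap} gives the first claim. Under the last hypothesis, $K^{16k/m}\le(\log K)^{1/4}\le\sqrt{m/k}$.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item For $m$ of order $k\log K/\log\log K$ and large $K$, no matrix has the NSP, so $\ell_1$-minimization fails on some exactly sparse vector. A consistent decoder with values in $\Ss_{\eta,k,r}$, which is the aim of the selective methods of \cite{AFP}, still succeeds at the optimal gap.
\item A Gaussian encoder alone does not achieve this. Let $N^\theta\le k\le m\le N/4$. Approximate the first column by matching pursuit, using $k-1$ disjoint groups of $\lfloor K\rfloor$ other columns, one group per step. Each group is independent of the current residual, so each step multiplies its expected squared norm by at most $1-c\log K/m$. With high probability all singular values of $A$ exceed $\sqrt N/4$. Lemma~\ref{lem:gap} then gives $\gap_k(A)\ge c\sqrt{N/m}\,K^{ck/m}$ with probability at least $0.9$.
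\end{enumerate}
\end{remark}

\section{Selection of the columns}\label{sec:sel}

In this section and the next, $a_1,\dots,a_n\in\R^m$ are arbitrary vectors with $\|a_j\|\le1$. The number $L$ exceeds a large absolute constant $L_0$, and $\ell$ is an integer, with
\begin{equation}\label{range}
L\le\min\{\log(n/m),\log m\},\qquad\log L\le\ell\le L^{1/18}.
\end{equation}
We put
\[
\lambda:=\frac L{8\ell},\qquad\beta:=\frac\lambda m,\qquad\delta:=e^{-6\ell},\qquad D:=\frac\lambda\delta,\qquad d:=40\ell .
\]
Then $\lambda\le e^\ell$, $D\le e^{7\ell}$ and $D^d\le m$.

\subsection{The selection functional and its properties}

For a probability vector $\rho$ let $\Sigma_\rho:=\sum_j\rho_ja_ja_j^T$. Let $\pi$ minimize
\[
\mathcal J(\rho):=\sum_j\rho_j\log(n\rho_j)+\beta\log\det\Big(I+\frac m\delta\Sigma_\rho\Big).
\]
Thus we concentrate on a subsystem whenever the loss of volume outweighs the loss of entropy. Define
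\[
B:=\Big(\Sigma_\pi+\frac\delta mI\Big)^{-1/2},\qquad v_j:=Ba_j,\qquad V_\rho:=\sum_j\rho_jv_jv_j^T,\qquad G(j,j'):=\ip{v_j}{v_{j'}}.
\]
We have $V_\pi\preceq I$ and $\|v_j\|^2\le D/\beta$. We write $\pi(f):=\sum_j\pi_jf_j$, and we regard kernels as integral operators on $L_2(\pi)$. The entrywise power $G^{\circ\nu}$ has the same nonzero eigenvalues as $M_\nu(1)$, where
\[
M_\nu(w):=\sum_j\pi_jw_j\,v_j^{\otimes\nu}(v_j^{\otimes\nu})^T .
\]

\begin{lemma}\label{lem:sel}
\begin{enumerate}[(i)]
\item $0<\pi_j\le\sqrt\delta/m$ for all $j$.
\item At most one eigenvalue of $G^{\circ2}$ exceeds $1/\beta$.
\item For every orthogonal projection $P$ and every $\tau>0$,
\[
\pi\{j:\|Pv_j\|^2\ge\tau\}\le\exp(\beta\tr P-\beta\tau/2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The minimizer is positive because $x\log x$ has slope $-\infty$ at zero. Hence $\log(n\pi_j)+\beta\|v_j\|^2$ does not depend on $j$. Its $\pi$-average is at most $\mathcal J(\pi)+\lambda$, and comparison with the uniform vector gives $\mathcal J(\pi)\le\lambda\log(1+1/\delta)$. So $\pi_j\le e^{7\ell\lambda}/n\le e^{-L/8}/m$, which proves (i).

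Insert the first order condition into $\mathcal J(\rho)\ge\mathcal J(\pi)$. With $X=V_\rho-V_\pi$ we obtain
\begin{equation}\label{stab}
\beta\big(\tr X-\log\det(I+X)\big)\le\sum_j\rho_j\log(\rho_j/\pi_j).
\end{equation}
Take $\rho=\pi(1+\varepsilon f)$ with $\pi(f)=0$ and let $\varepsilon\to0$. This gives $\ip f{G^{\circ2}f}=\|M_1(f)\|_{S_2}^2\le\pi(f^2)/\beta$, and (ii) follows.

For $x>-1$ we have $x-\log(1+x)\ge\max\{0,(x-1)/2\}$. Applying this to the $\tr P$ largest eigenvalues of $X$, we see that the left side of \eqref{stab} is at least $\beta(\frac12\tr PV_\rho-\tr P)$. To get (iii), let $\rho$ be $\pi$ conditioned on the event in question.
\end{proof}

\subsection{Large inner products are rare}

Let $E_\tau$ be the kernel which equals $1$ where $|G|\ge\tau$ and $0$ elsewhere, and let $q(\tau)$ be its $\pi\otimes\pi$-average. For $\tau\ge1/\beta$, Chebyshev's inequality shows that every row of $E_\tau$ has average at most $\Delta:=D\beta$. In particular $\|E_\tau\|\le\Delta$.

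\begin{lemma}\label{lem:pairs}
For $\tau\ge1/\beta$ we have $q(\tau)\le e^{C\ell}m^{-1}e^{-\beta\tau/128}$.
\end{lemma}

\begin{proof}
If $|G(j,j')|\ge\tau$, one of the two vectors has squared norm at least $\tau$. For $\tau\ge4m$, Lemma~\ref{lem:sel}(iii) with $P=I$ therefore gives $q(\tau)\le2\Delta e^{-\beta\tau/4}$. Assume now $\tau\le4m$, and write $E=E_\tau$, $q=q(\tau)$ and $\omega=e^{-\beta\tau/32}\ge1/m$.

\emph{Small sets contain few edges.} Given $f\ge0$, let $P$ project onto the $\lfloor1/\beta\rfloor$ leading eigenvectors of $M_1(f)$, and let $P^\perp=I-P$. The other eigenvalues are at most $\beta\tr M_1(f)$, so
\[
\sum_{j,j'}\pi_j\pi_{j'}f_jf_{j'}\ip{P^\perp v_j}{P^\perp v_{j'}}^2\le\beta(\tr M_1(f))^2\le D^2\pi(f)^2/\beta .
\]
If $E(j,j')=1$, then either $|\ip{P^\perp v_j}{P^\perp v_{j'}}|\ge\tau/2$, or one of $j,j'$ lies in the set $\{\|Pv\|^2\ge\tau/2\}$. This set has measure at most $e\omega^8$. By the inequalities of Chebyshev and H\"older,
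\begin{equation}\label{few}
\ip f{Ef}\le4D^2\beta\,\pi(f)^2+C\Delta\,\omega^2\|f\|_{L_4(\pi)}^2 .
\end{equation}

\emph{Some small set contains many edges.} Let $F$ be the entrywise product of $E$ and $\sign G$. The operator $G$ has rank at most $m$ and norm at most $1$. Hence $\tau q\le\tr(FG)\le m^{3/4}\|F\|_{S_4}$, and
\[
\tr E^4\ge\tr F^4\ge\tau^4q^4/m^3 .
\]
Draw $R=\lceil m\omega\rceil$ independent indices $o_1,\dots,o_R$ from $\pi$. With $E^2$ denoting the kernel of the operator square, set
\[
f:=\sum_{b=1}^R\big(E(o_b,\cdot)+\Delta^{-1}E^2(o_b,\cdot)\big).
\]
Each summand takes values in $[0,2]$ and has average at most $2\Delta$ in either variable. Thus $\pi(f)\le2R\Delta$ and $\E\|f\|_{L_4(\pi)}^2\le C(1+R\Delta)^2$. All terms of $\ip f{Ef}$ are nonnegative. Keeping one mixed term for each $b$ gives $\E\ip f{Ef}\ge R\Delta^{-1}\tr E^4$. Now \eqref{few} yields
\[
\frac{R\tau^4q^4}{\Delta m^3}\le16D^2\beta R^2\Delta^2+C\Delta\omega^2(1+R\Delta)^2 .
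\]
Up to factors $e^{C\ell}$, each of $\beta$, $\Delta$ and $1/\tau$ equals $1/m$, and $R$ equals $m\omega$. Therefore $(mq)^4\le e^{C\ell}\omega$.
\end{proof}

\subsection{Stability under Gaussian tilts}

With a large absolute constant $C_1$, define
\[
\tau_0:=C_1\ell^2/\beta\le m,\qquad h_0:=\frac1{d\tau_0},\qquad R_j^h:=\exp\Big(\sqrt h\ip g{v_j}-\frac h2\|v_j\|^2\Big).
\]

\begin{lemma}\label{lem:mom}
For $0\le h\le h_0$, $\nu\ge1$ and $s\in\{2,d\}$,
\[
x_\nu(h):=\big(\E\|M_\nu(R^h)\|_{S_s}^s\big)^{1/s}\le C(D^2m)^{1/s}\,\nu!\,(2\tau_0)^{\nu-1}.
\]
\end{lemma}

\begin{proof}
First let $h=0$, so that $x_\nu(0)=\|G^{\circ\nu}\|_{S_s}$. Clearly $x_1(0)\le m^{1/s}$. The rows of $G^{\circ2}$ have average at most $D/\beta$, and $\|G^{\circ2}\|_{S_2}^2\le(D/\beta)^2m$. Lemma~\ref{lem:sel}(ii) and $D^d\le m$ give
\[
x_2(0)\le\beta^{-1}\big(D+(D^2m)^{1/s}\big)\le2\beta^{-1}(D^2m)^{1/s}.
\]
If $C_1$ is large, Lemma~\ref{lem:pairs} implies for integers $b\ge1$ that
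\[
\|E_{b\tau_0}\|_{S_s}\le\Delta^{1-2/s}q(b\tau_0)^{1/s}\le m^{1/s-1}e^{-b-1}.
\]
For $\nu\ge2$ we have the entrywise bound
\[
|G^{\circ\nu}|\le\tau_0^{\nu-2}G^{\circ2}+\sum_{b\ge1}\big((b+1)\tau_0\big)^\nu E_{b\tau_0}.
\]
Schatten norms of even order respect entrywise domination. Since $\tau_0\le m$ and $\sum_b(b+1)^\nu e^{-b-1}\le e\,\nu!$, we conclude that
\begin{equation}\label{mom0}
x_\nu(0)\le C(D^2m)^{1/s}\,\nu!\,\tau_0^{\nu-1}.
\end{equation}

Next realize $\sqrt h\,g$ as a Brownian motion at time $h$. Then $M=M_\nu(R^h)$ is a positive semidefinite martingale. Its diffusion coefficients are the symmetric matrices $Q_b=M_\nu((R_j^hv_{j,b})_j)$, $1\le b\le m$. It\^o's formula and the elementary inequality $\tr(M^aQM^{s-2-a}Q)\le\tr(M^{s-2}Q^2)$ give
\[
\frac{\mathrm d}{\mathrm dh}\E\tr M^s\le\frac{s(s-1)}2\,\E\tr\Big(M^{s-2}\sum_bQ_b^2\Big).
\]
The block column formed by the $Q_b$ is $\sum_j\pi_jR_j^hv_j^{\otimes(\nu+1)}(v_j^{\otimes\nu})^T$. It factors as $U_1U_2^T$ with $U_1U_1^T=M_{\nu+1}(R^h)$ and $U_2U_2^T=M$. By H\"older's inequality for Schatten norms, the last trace is at most $\|M\|_{S_s}^{s-1}\|M_{\nu+1}(R^h)\|_{S_s}$. H\"older's inequality for the expectation then gives $x_\nu'\le\frac s2x_{\nu+1}$.

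We integrate this repeatedly. The remainder tends to zero because $\sup_{h\le h_0}x_\nu(h)$ grows at most exponentially in $\nu$. Hence
\[
x_\nu(h)\le\sum_{b\ge0}\frac{(sh/2)^b}{b!}\,x_{\nu+b}(0).
\]
Insert \eqref{mom0}, and use $\sum_bu^b(\nu+b)!/b!=\nu!\,(1-u)^{-\nu-1}$ with $u=sh\tau_0/2\le1/2$.
\end{proof}

\section{Sparse approximation of one column}\label{sec:app}

We construct a norm in which a Gaussian vector is small, and we show that a rounding error is not much larger than a Gaussian vector. Both steps use the following measure.

By Markov's inequality, a polynomial $\phi$ of degree at most $d$ satisfies $|\phi'(0)|\le4d^2\max_{[0,1/2]}|\phi|$. By duality there is a finitely supported signed measure $\mu$ on $[0,1/2]$ whose total variation and moments $\mu_\nu=\int u^\nu\,\mathrm d\mu(u)$ satisfy
\begin{equation}\label{mela}
\|\mu\|\le4d^2,\qquad\mu_1=1,\qquad\mu_0=\mu_2=\dots=\mu_d=0,\qquad|\mu_\nu|\le2^{-\nu}\|\mu\| .
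\end{equation}
We also use the Hermite expansion
\begin{equation}\label{herm}
e^{\ip gx-\|x\|^2/2}=\sum_{\nu\ge0}\frac{\ip{H_\nu(g)}{x^{\otimes\nu}}}{\sqrt{\nu!}},
\end{equation}
in which $X\mapsto\ip{H_\nu(g)}X$ is an isometry from the symmetric tensors onto the $\nu$-th Wiener chaos.

\subsection{A norm adapted to the selected columns}

Since $\tr V_\pi\le m$, we can fix an index $i$ with $\|v_i\|^2\le m$. This is the column to be approximated. Put
\[
\A w:=\sum_{j\ne i}\pi_jw_jv_j,\qquad V':=\sum_{j\ne i}\pi_jv_jv_j^T .
\]
We define a norm on weights $w\in\R^n$ and two norms on $\R^m$ by
\begin{align*}
\|w\|_W&:=\pi(|w|)+\frac{\|M_1(|w|)\|_{S_d}}{m^{1/d}}+\frac1{D\sqrt m}\sum_{\nu\ge1}\frac{\|M_\nu(|w|)\|_{S_2}}{\nu!\,(4\tau_0)^{\nu-1}},\\
\|x\|_\circ&:=\min_w\big\{\pi(|w|)+\sqrt m\,\|B^{-1}(x-\A w)\|\big\},\\
\|x\|_*&:=\min_w\big\{\|w\|_W+e^{2\ell}\|x-\A w\|_\circ\big\}.
\end{align*}
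The first norm is monotone in $|w|$. The second measures errors which a single use of Lemma~\ref{lem:known}(iv) will remove at the end.

We have $I-V'=\frac\delta mB^2+\pi_iv_iv_i^T$, so Lemma~\ref{lem:sel}(i) gives $\|B^{-1}(I-V')\|\le2\sqrt{\delta/m}$. The weight $w_j=\ip x{v_j}$ satisfies $\A w=V'x$ and $\pi(|w|)\le\|x\|$. Testing with this weight and with $w=0$, we find
\begin{equation}\label{norms}
\|x\|_\circ\le\|x\|_*\le2e^{2\ell}\|x\|,\qquad\|(I-V')x\|_*\le2e^{-\ell}\|x\| .
\end{equation}

\begin{lemma}\label{lem:gauss}
We have $\|1\|_W\le C$ and $\E\|g\|_*\le C\ell^{7/2}\beta^{-1/2}$.
\end{lemma}

\begin{proof}
Since $D^{2/d}\le C$, Lemma~\ref{lem:mom} gives $\E\|R^h\|_W\le C$ for $0\le h\le h_0$. The case $h=0$ is the first claim.

By \eqref{herm}, $\A R^{u^2h_0}=\sum_\nu u^\nu\Phi_\nu$ for $u\ge0$, where the $\Phi_\nu$ are orthogonal and $\Phi_1=\sqrt{h_0}\,V'g$. For $\nu\ge1$, the Cauchy--Schwarz inequality and \eqref{mom0} give
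\[
\E\|\Phi_\nu\|^2=\frac{h_0^\nu}{\nu!}\sum_{j,j'\ne i}\pi_j\pi_{j'}G(j,j')^{\nu+1}\le\frac{h_0^\nu}{\nu!}\sqrt m\,\|G^{\circ\nu}\|_{S_2}\le CDmh_0 .
\]
Let $w=h_0^{-1/2}\int R^{u^2h_0}\,\mathrm d\mu(u)$. By \eqref{mela},
\[
\E\|w\|_W\le Cd^2h_0^{-1/2}\le C\ell^{7/2}\beta^{-1/2},\qquad\E\|\A w-V'g\|\le Cd^22^{-d}\sqrt{Dm}.
\]
By \eqref{norms}, both $\A w-V'g$ and $(I-V')g$ have expected $*$-norm at most $Ce^{-\ell}\sqrt m\le C\beta^{-1/2}$.
\end{proof}

\subsection{Comparison of short sums with a Gaussian vector}

The sums we have to control have far fewer than $m$ terms. The next lemma compares them with a Gaussian vector nevertheless.

\begin{lemma}\label{lem:comp}
Let $\|\cdot\|_*\le\kappa\|\cdot\|$ be any norm on $\R^m$. Let $Z_1,\dots,Z_t$ be independent copies of a symmetric random vector $Z$ with finitely many values. Suppose that
\[
\|\E ZZ^T\|_{S_d}^d\le m,\qquad\|\E Z^{\otimes\nu}(Z^{\otimes\nu})^T\|_{S_2}\le D\sqrt m\,\nu!\,t^{\nu-1}\quad(\nu\ge1).
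\]
Then
\[
\E\Big\|t^{-1/2}\sum_{l=1}^tZ_l\Big\|_*\le Cd^4\big(\E\|g\|_*+2^{-d/2}\kappa\sqrt{Dm}\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: linearization.} Let $\phi$ be a norming functional of $\sum_lZ_l$, chosen as an odd function of this sum. It lies in the dual unit ball $\mathcal U$, and $\|\phi\|\le\kappa$. The function $\psi(x):=\E[\phi\mid Z_1=x]$ is odd, and
\[
\E\Big\|\sum_lZ_l\Big\|_*=t\,\E\ip{\psi(Z)}Z .
\]
Let $\phi=\sum_\nu\phi_\nu$ be the orthogonal Hoeffding decomposition. Then $\phi_1=\sum_l\psi(Z_l)$, so $\E\|\psi(Z)\|^2\le\kappa^2/t$. Resampling each $Z_l$ with probability $1-u$ and averaging shows that $\sum_\nu u^\nu\phi_\nu\in\mathcal U$ for $u\in[0,1]$. Integration against $\mu$ gives
\begin{equation}\label{lin}
\phi_1=\phi'+\phi'',\qquad\phi'\in4d^2\,\mathcal U,\qquad\E\|\phi''\|\le4d^22^{-d}\kappa .
\end{equation}

Take a singular value decomposition $\E\psi(Z)Z^T=\sum_{b=1}^m\alpha_bf_b'f_b^T$. It suffices to bound $\sqrt t\sum_b\alpha_b$. Call $b$ \emph{good} if $s_b:=\E\ip Z{f_b}^2\le2$. Since $\sum_bs_b^d\le m$, the other $s_b$ sum to at most $2^{1-d}m$. As $\alpha_b=\E\ip{\psi(Z)}{f_b'}\ip Z{f_b}$, the Cauchy--Schwarz inequality gives
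\begin{equation}\label{bad}
\sqrt t\sum_{b\text{ not good}}\alpha_b\le\kappa\sqrt{2^{1-d}m}.
\end{equation}

\emph{Step 2: a coupling.} Let $\xi$ be zero with probability $1/2$. Otherwise draw $u$ from $|\mu|/\|\mu\|$ and set $\xi=u\sign\mu(\{u\})$. Then $\E\xi^\nu=\mu_\nu/(2\|\mu\|)$ for odd $\nu$. With $g$ and copies $\xi_l$ independent of each other and of the $Z_l$, put
\[
Y:=g+t^{-1/2}\sum_{l=1}^t\xi_lZ_l,\qquad Y':=Y-t^{-1/2}\xi_1Z_1 .
\]
Conditioning on $\xi_1=0$ shows that the law of $Y'$ is at most twice the law of $Y$.

Use the coordinates $y_b=\ip y{f_b}$, and let $\varphi_b(y)$ be the conditional density of $Y_b$ at $y_b$ given the preceding coordinates. It is smooth and bounded by $1$. Define the Knothe--Rosenblatt map
\[
\Theta_b(y):=2\,\mathbb P(Y_b\le y_b\mid Y_1=y_1,\dots,Y_{b-1}=y_{b-1})-1,\qquad\Theta:=\sum_b\Theta_bf_b' .
\]
The variables $\Theta_b(Y)$ are independent and uniform on $[-1,1]$. The contraction principle gives $\E\|\Theta(Y)\|_*\le2\E\|g\|_*$. Since $\|\Theta\|\le\sqrt m$, \eqref{lin} implies
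\begin{equation}\label{up}
\E\ip{\phi_1}{\Theta(Y)}\le8d^2\E\|g\|_*+4d^22^{-d}\kappa\sqrt m .
\end{equation}

\emph{Step 3: a lower bound for the same quantity.} By the Gaussian shift formula and \eqref{herm},
\[
\E\Theta(Y'+x)=\sum_\nu\frac{T_\nu x^{\otimes\nu}}{\sqrt{\nu!}},\qquad T_\nu:=\E\,\Theta(Y')H_\nu(g)^T .
\]
Since $\psi$ is odd and $Z$ is symmetric,
\begin{equation}\label{series}
\E\ip{\phi_1}{\Theta(Y)}=t\sum_{\nu\text{ odd}}\frac{\E\xi^\nu}{\sqrt{\nu!\,t^\nu}}\,\E\ip{\psi(Z)}{T_\nu Z^{\otimes\nu}} .
\end{equation}
We have $\E\Theta(Y')\Theta(Y')^T\preceq\frac23I$, so $T_\nu$ has norm at most $1$. It also has rank at most $m$. Therefore $\|T_\nu^TT_\nu\|_{S_2}\le\sqrt m$, and the hypothesis gives $\E\|T_\nu Z^{\otimes\nu}\|^2\le Dm\,\nu!\,t^{\nu-1}$. The $\nu$-th term of \eqref{series} is thus at most $|\E\xi^\nu|\kappa\sqrt{Dm}$ in absolute value. By \eqref{mela}, the terms with $\nu>1$ contribute at most $2^{-d}\kappa\sqrt{Dm}$ in total.

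The term $\nu=1$ equals $\frac{\sqrt t}{2\|\mu\|}\sum_b\alpha_b\ip{f_b'}{T_1f_b}$. Gaussian integration by parts gives $\ip{f_b'}{T_1f_b}=2\E\varphi_b(Y')\ge0$. If $b$ is good, then $\E Y_b^2\le2$, and
\[
\mathbb P\big(\varphi_b(Y)\le\tfrac1{100}\big)\le\mathbb P(|Y_b|>5)+\tfrac{10}{100}\le\tfrac14 .
\]
For $Y'$ this probability is at most $1/2$, so $\ip{f_b'}{T_1f_b}\ge1/100$. We conclude that
\[
\frac{\sqrt t}{800d^2}\sum_{b\text{ good}}\alpha_b\le\E\ip{\phi_1}{\Theta(Y)}+2^{-d}\kappa\sqrt{Dm}.
\]
Together with \eqref{bad} and \eqref{up}, this proves the lemma.
\end{proof}

\subsection{Rounding and iteration}

Let $t:=\lceil C_2\ell^{15}/\beta\rceil$ with a large absolute constant $C_2$. By \eqref{range}, $4\tau_0\le t\le m$.

\begin{lemma}\label{lem:round}
If $\|w\|_W\le1$ and $t'\ge t$ is an integer, there is $c\in\R^n$ with $c_i=0$ and
\[
\Big\|\A w-\sum_jc_jv_j\Big\|_*\le\frac12\sqrt{t/t'},\qquad\#\supp c\le3t'\pi(|w|),\qquad\|c\|_1\le3\pi(|w|).
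\]
\end{lemma}

\begin{proof}
Let $X$ equal $\sign(w_j)v_j$ with probability $\pi_j|w_j|$ for $j\ne i$, and zero otherwise. Then $\E X=\A w$. Let $Z$ be $X$ times an independent random sign. By the definition of $\|w\|_W$, Lemma~\ref{lem:comp} applies to $t'$ copies of $Z$, with $\kappa=2e^{2\ell}$. Moreover $2^{-d/2}\kappa\sqrt{Dm}\le\beta^{-1/2}$. Symmetrization and Lemma~\ref{lem:gauss} give
\[
\E\Big\|\A w-\frac1{t'}\sum_{l=1}^{t'}X_l\Big\|_*\le\frac{C\ell^{15/2}}{\sqrt{\beta t'}}\le\frac16\sqrt{t/t'}.
\]
The expected number of nonzero $X_l$ is at most $t'\pi(|w|)$. With probability at least $1/3$, neither this number nor the error exceeds three times its mean. Such an outcome defines $c$.
\end{proof}

\begin{theorem}\label{thm:geo}
Let $a_1,\dots,a_n\in\R^m$ have norm at most $1$. Let $L\ge L_0$ and the integer $\ell$ satisfy \eqref{range}. Then there are an index $i$ and $c\in\R^n$ with $c_i=0$ such that
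\[
\Big\|a_i-\sum_jc_ja_j\Big\|\le e^{-\ell},\qquad\#\supp c\le\frac{\ell^{18}m}L,\qquad\|c\|_1\le C\ell\sqrt m .
\]
\end{theorem}

\begin{proof}
All combinations below omit the index $i$. Let $w_j=G(i,j)$. Then $\pi(w^2)\le m$ and $v_i=\A w+(I-V')v_i$. By \eqref{norms}, the last term has $*$-norm at most $\sqrt m$.

\emph{First rounding.} Let $w^{(0)}$ be the part of $w$ on which $|w|\le\sqrt m$. For $1\le b\le3\ell$, let $w^{(b)}$ be the part on which $2^{b-1}\sqrt m<|w|\le2^b\sqrt m$. The remaining part $w'$ has $\pi(|w'|)\le2^{-3\ell}\sqrt m\le e^{-2\ell}\sqrt m$, so $\|\A w'\|_*\le\sqrt m$. With $C_0:=\|1\|_W\ge1$,
\[
\|w^{(b)}\|_W\le C_02^b\sqrt m,\qquad\pi(|w^{(b)}|)\le2^{1-b}\sqrt m .
\]
Apply Lemma~\ref{lem:round} to $w^{(b)}/(C_02^b\sqrt m)$ with $t'=4^bt$. This approximates $\A w^{(b)}$ within $C_0\sqrt m/2$ in the $*$-norm, by at most $6t$ vectors with coefficients of $\ell_1$-norm at most $6\cdot2^{-b}\sqrt m$. Subtracting all these combinations from $v_i$ leaves a residual $x_0$ with $\|x_0\|_*\le\alpha:=C\ell\sqrt m$.

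\emph{Iteration.} Suppose that $\|x_b\|_*\le2^{-b}\alpha$. By the definition of the norm,
\[
x_b=\A\tilde w+y_b,\qquad\|\tilde w\|_W\le2^{-b}\alpha,\qquad\|y_b\|_\circ\le e^{-2\ell}2^{-b}\alpha .
\]
Lemma~\ref{lem:round} with $t'=t$ approximates $\A\tilde w$ by at most $3t$ vectors, with coefficients of $\ell_1$-norm at most $3\cdot2^{-b}\alpha$. Its error $x_{b+1}$ satisfies $\|x_{b+1}\|_*\le2^{-b-1}\alpha$.

After $3\ell$ steps we have used at most $C\ell t$ vectors, with total $\ell_1$-norm at most $C\ell\sqrt m$. What is left of $v_i$ is $x=x_{3\ell}+\sum_by_b$, and $\|x\|_\circ\le3e^{-2\ell}\alpha$.

\emph{Return to the original norm.} What is left of $a_i$ is $B^{-1}x$. Use the definition of $\|x\|_\circ$, Lemma~\ref{lem:known}(iv), and $t\le m$. They give a combination of $t$ further vectors $a_j$, with coefficients of $\ell_1$-norm at most $\|x\|_\circ$, which approximates $B^{-1}x$ within
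\[
\|x\|_\circ/\sqrt t\le C\ell e^{-2\ell}\sqrt\lambda\le e^{-\ell}.
\]
The total number of vectors is at most $C\ell t\le C\ell^{17}m/L\le\ell^{18}m/L$.
\end{proof}

\section{Necessity of the gap condition}\label{sec:nec}

\subsection{The lower bound for all encoders}

Let $A\in\R^{m\times N}$ be arbitrary. Choose $Q\in\R^{m\times N}$ with orthonormal rows and $\ker Q\subset\ker A$. At least $N/2$ columns of $Q$ have norm at most $\sqrt{2m/N}$. We rescale them and apply Theorem~\ref{thm:geo}. If $L$ and $\ell$ satisfy \eqref{range} with $n=N/2$, we obtain $i$ and $c\in\R^N$ with $c_i=0$ and
\begin{equation}\label{near}
\operatorname{dist}(e_i-c,\ker Q)\le e^{-\ell}\sqrt{2m/N},\qquad\#\supp c\le\ell^{18}m/L,\qquad\|c\|_1\le C\ell\sqrt m .
\end{equation}

\begin{theorem}\label{thm:lower}
Let $k\ge N^\theta$ and $K=N/k\ge K_0(\theta)$. If
\[
m\le\frac{k\log K}{(\log\log K)^{19}},
\]
then every $A\in\R^{m\times N}$ satisfies $\gap_k(A)\ge(\log K)\sqrt{N/m}$.
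\end{theorem}

\begin{proof}
If $m<k$, the kernel contains a nonzero $k$-sparse vector and the gap is infinite. Otherwise take $L=\theta\log K$ and $\ell=\lceil\log\log K\rceil+2$. These satisfy \eqref{range} for large $K$, and
\[
\ell^{18}m/L\le C_\theta\,k/\log\log K\le k-1 .
\]
Thus $e_i-c$ in \eqref{near} is $k$-sparse. Lemma~\ref{lem:gap} gives $\gap_k(A)\ge e^\ell\sqrt{N/(8m)}\ge(\log K)\sqrt{N/m}$.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item If $m\le bk$ with $b$ fixed, the same proof allows $\ell$ of order $(\log K)^{1/18}$. It gives $\gap_k(A)\ge\sqrt{N/m}\,\exp(c_{\theta,b}(\log K)^{1/18})$ for large $K$.
\item Theorems~\ref{thm:upper} and~\ref{thm:lower} place the power of $\log\log K$ between $1$ and $19$, and we have not determined it. The results are asymptotic, with very large constants.
\item Theorem~\ref{thm:lower} applies to decoders of any complexity. Theorem~\ref{thm:upper} concerns identifiability, and we do not provide an efficient decoder for it.
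\end{enumerate}
\end{remark}

\subsection{Impulsive noise and Gelfand widths}

Impulsive noise, which \cite{AFP} sets aside, can be modeled by an $\ell_p$-bound with $p<1$. Up to a factor depending on $p$, the least coordinatewise uncertainty caused by such noise is $d^m(B_p^N,\ell_\infty)$. The widths in $\ell_q$ were determined in \cite{FPRU} for $p<q\le2$. For $q=\infty$ and $2m\le N\le m^{1/\theta}$, the estimates known to us \cite{FPRU,Vyb} place the width between $m^{1/2-1/p}$ and $m^{1/2-1/p}(\log(N/m))^{1/p-1/2}$. Neither has the right power of the logarithm.

\begin{theorem}
Let $0<p<1$ and $m\ge N^\theta$, and let $\Lambda:=\log(N/m)$ be sufficiently large in terms of $p$ and $\theta$. Then
\[
c_{p,\theta}\,\frac{m^{1/2-1/p}\Lambda^{1/p-1}}{(\log\Lambda)^{18/p}}\le d^m(B_p^N,\ell_\infty)\le C_{p,\theta}\,m^{1/2-1/p}\Lambda^{1/p-1}.
\]
\end{theorem}

\begin{proof}
For the upper bound, stack $A_1$ from \eqref{incoh} with a matrix of $\lceil m/2\rceil$ rows provided by Lemma~\ref{lem:known}(iii).

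For the lower bound, use \eqref{near} with $L=\theta\Lambda$ and $\ell=\lceil p^{-1}\log\Lambda\rceil$. There is $y$ with $e_i-c-y\in\ker Q$ and $\|y\|\le e^{-\ell}\sqrt{2m/N}$. In particular $|y_i|\le1/2$ and $\|y\|_1\le e^{-\ell}\sqrt{2m}$.

Minimize $\|y'\|_1$ subject to $y_i'=0$ and $Qy'=Q(y-y_ie_i)$. This linear program has a solution with at most $m$ nonzero entries, and $\|y'\|_1\le\|y\|_1$. The vector $z=(1-y_i)e_i-c-y'$ belongs to $\ker A$ and has $\|z\|_\infty\ge1/2$. By H\"older's inequality and $e^{-\ell p}\le1/L$,
\[
\|z\|_p^p\le2+\Big(\frac{\ell^{18}m}L\Big)^{1-p}(C\ell\sqrt m)^p+m^{1-p}\big(e^{-\ell}\sqrt{2m}\big)^p\le C\ell^{18}m^{1-p/2}L^{p-1}.
\]
Taking $p$-th roots completes the proof.
\end{proof}

\end{document}
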